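# Private Everlasting Predictors Must Contradict Themselves

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor [Naor, Nissim, Stemmer and Yan, 2023] labels an unbounded stream of queries while protecting both its training set and the queries. It escapes the lower bounds for private learning by repeatedly changing its hypothesis. We ask whether these changes have to show in the answers, or whether a single hypothesis can explain all the answers in hindsight.

For every class of infinite Littlestone dimension and every fixed $\varepsilon$, we show that no simple hypothesis can. Unless the training set has size $n=\Omega(1/\delta)$, there is an i.i.d. stream on which $\Omega(\min\{\log(T/n),\delta^{-1/2}\})$ of the first $T$ answers must be discarded before the rest fit a concept. This remains true if the concept may come from any other class of fixed VC dimension. The cause is the privacy of the queries, since without it no answer needs to be discarded. We match the bound for thresholds up to $\mathrm{polylog}(1/\delta)$ factors, and obtain a bound polylogarithmic in $T$ for every VC class. We also show that every VC class has a private everlasting predictor whose answers on i.i.d. streams all come from one *unrestricted* function. Requiring this on every stream amounts to private learning.

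## 1 Introduction

A concept class $C$ can be PAC learned from a sample whose size is proportional to its VC dimension. This fails once the hypothesis has to be differentially private with respect to the sample [Kasiviswanathan et al., 2008]. The standard example is the class of thresholds $c_t(x)=\mathbb 1_{x\ge t}$ over an ordered domain $X$, which requires $\Omega(\log^*|X|)$ examples [Bun et al., 2015; Alon et al., 2019]. In general, private learning is possible exactly when the Littlestone dimension $\mathrm{Ldim}(C)$ is finite [Alon et al., 2019; Bun et al., 2020].

**Private everlasting prediction.** Naor et al. [2023] bypassed this barrier by keeping the hypothesis inside a black box that answers queries $x_1,x_2,\dots$ with labels $y_1,y_2,\dots$. The box must be accurate in *honest* executions, where the training points and queries are i.i.d. It must protect every example and every query against an adaptive adversary. They constructed such a box for every VC class, and observed that it has to keep changing its hypothesis.

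A hypothesis can change without contradicting anything said earlier. A box that decides on applicants by their scores could move its cutoff only between the highest score rejected so far and the lowest score accepted. No rejected applicant could then point to an accepted one with a lower score. Known constructions do not have this property, and we measure how far they are from it as follows.

**Definition 1.1 (contradictions).** The number of contradictions in the first $T$ rounds, relative to a class $H$, is
$$\mathrm{con}_H(T)=\min_{h\in H}\big|\{r\le T: y_r\ne h(x_r)\}\big|.$$
An execution is *repeatable* if equal queries receive equal answers.

Contradictions differ from mistakes. A predictor that always uses one slightly wrong concept makes $\Omega(T)$ mistakes and no contradictions.

### 1.1 Our contributions

**Contradictions are unavoidable.** If only the training set is protected, every VC class has an everlasting predictor that never contradicts itself (Proposition 3.1). Protecting the queries rules this out.

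**Theorem 1.2 (informal version of Theorem 3.3).** *Fix any $\varepsilon$, a class $C$ of infinite Littlestone dimension, and a class $H$ of finite VC dimension. Every private everlasting predictor for $C$ with $n=o(1/\delta)$ examples has an honest execution in which, with probability above $1/2$,*
$$\mathrm{con}_H(T)=\Omega\big(\min\{\log (T/n),\,1/\sqrt\delta\}\big).$$

The formal statement also shows that a predictor without contradictions needs $n=\Omega(\min\{1/\delta,\log^*\mathrm{Ldim}(C)\})$. The first term is attained, for fixed VC dimension and accuracy, by learning non-privately from a random $\delta$-fraction of the sample. The second is nearly attained for thresholds by learning privately once [Cohen et al., 2023].

The idea is easiest to see for thresholds with no contradictions allowed. Let $x^-$ be the largest query answered $0$ and $x^+$ the smallest answered $1$. After a Ramsey argument, the predictor cannot tell where in $(x^-,x^+)$ a new query lies. Suppose it answers such a query by $0$ with probability at least $1/2$. A hidden query just below $x^+$ would commit it to answering $0$ on almost the whole gap. By privacy, it must behave this way with constant probability even when there is no such query. But then its cutoff stays next to $x^+$, and later answers reveal $x^+$. Protecting one query thus exposes another.

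If $k$ contradictions are allowed, this happens within $O(k)$ doublings of time. Each doubling contributes about $k$ candidates for the exposed query, so the adversary guesses it with probability about $1/k^2$.

**A construction with few contradictions.** Both terms in the lower bound are real.

**Theorem 1.3 (informal version of Theorem 5.1).** *Fix $\varepsilon$ and the accuracy parameters. Thresholds have a private everlasting predictor with $n=\mathrm{polylog}(1/\delta)$ and*
$$\mathrm{con}_C(T)\le\min\{\log T,1/\sqrt\delta\}\cdot\mathrm{polylog}(1/\delta).$$
*Every class of VC dimension $d$ has one with $n=\mathrm{poly}(d,\log\frac1\delta)$ and $\mathrm{con}_C(T)\le\mathrm{poly}(d,\log\frac T\delta)$.*

For comparison, the parameters of Algorithm `GenericBBL` of Naor et al. allow a number of contradictions polynomial in $T$.

**One unrestricted hypothesis.** The bound on $\mathrm{VC}(H)$ in Theorem 1.2 cannot be dropped.

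**Theorem 1.4 (informal version of Theorems 3.2 and 5.2).** *Every VC class has a private everlasting predictor whose honest executions are repeatable with high probability. A predictor whose executions are all repeatable yields a private learner with the same sample size.*

### 1.2 Related work

**Everlasting prediction.** The closest work is Naor et al. [2023]. They show that a predictor whose hypotheses do not depend on the queries yields a private learner. Our explaining hypothesis may depend on all the queries, so their argument does not apply. They also note that the answers of `GenericBBL` need not fit any concept, and relabel them internally using `LabelBoost` [Beimel et al., 2021]. We reuse this phase structure. Stemmer [2024] adds robustness to poisoning and improves the sample complexity for specific classes. Neither paper bounds contradictions from below. Kaplan et al. [2023] study the same kind of adaptive privacy for online learning.

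**Prediction with public queries.** Private prediction was introduced by Dwork and Feldman [2018] and studied for many queries by Bassily et al. [2018] and Nandi and Bassily [2020]. Proposition 3.1 is a simple variant of their approach. Yan [2026] keeps the answers to hard queries realizable in order to shrink the version space. These works do not protect the queries.

**Techniques.** The Ramsey reduction to an order-invariant algorithm follows Alon et al. [2019]. The attack that we mount afterwards is new. Our voting rule pays for privacy only on rare events, in the spirit of target charging [Cohen and Lyu, 2023]. It never halts, and so avoids the $\log T$ overhead of sparse-vector mechanisms [Cohen et al., 2024]. Storing a randomized answer for reuse goes back to Erlingsson et al. [2014].

### 1.3 Discussion and open problems

1. Over a finite domain, one can run the proper private learner of Ghazi et al. [2021] on $\tilde O(\mathrm{Ldim}(C)^6)$ examples and never contradict it. So for negligible $\delta$, the Littlestone dimension governs prediction without contradictions, just as it governs private learning.
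2. Our bounds match for thresholds. For general VC classes we leave a gap between $\log T$ and $\mathrm{polylog}\,T$. We have not optimized the polynomials, and the generic construction is not computationally efficient.
3. The hard distribution depends on the predictor and on $T$, and the adversary chooses its challenge adaptively. We do not know whether $1/\sqrt\delta$ contradictions are needed under non-adaptive joint differential privacy.

## 2 Preliminaries

The domain $X$ is countable, and $d\ge1$ denotes $\mathrm{VC}(C)$.

### 2.1 Preliminaries from differential privacy

Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and vice versa. This is preserved by post-processing. It holds for two mixtures if it holds for every pair of components. Under adaptive composition the parameters add. Moreover, $R$ steps that are each $(\varepsilon_0,0)$-private, with $\varepsilon_0\le1$, are together $(\varepsilon_0\sqrt{2R\ln(1/\delta)}+2R\varepsilon_0^2,\ \delta)$-private [Dwork et al., 2010].

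### 2.2 Preliminaries from PAC learning

Write $\mathrm{error}_{\mathcal D}(g,h)=\Pr_{x\sim\mathcal D}[g(x)\ne h(x)]$. An *ERM* is a concept of least empirical error, chosen by a fixed rule. The class $C$ realizes at most $(m+1)^d$ labelings of $m$ points. Its symmetric differences have VC dimension $O(d)$, and its dual class has VC dimension $d^*<2^{d+1}$.

**Theorem 2.1 (VC bounds; see Vapnik [1998]).** *Let $\mathcal F$ be a family of sets of VC dimension at most $d$. Draw $m\ge2$ points from $\mathcal D$, and let $\#F$ count those in $F$. For some $A=O(d\ln m+\ln\frac1\beta)$, with probability at least $1-\beta$ every $F\in\mathcal F$ satisfies*
$$\#F\le 2m\mathcal D(F)+A,\qquad m\mathcal D(F)\le2\,\#F+A, \tag{1}$$
*as well as $|\#F/m-\mathcal D(F)|\le\sqrt{A/m}$.*

### 2.3 Preliminaries from private prediction

A predictor receives $n\ge1$ labeled examples $S$ and selects a hypothesis $h_0$. In round $r$ it receives $x_r$, answers $y_r=h_{r-1}(x_r)$, and selects $h_r$. In an *honest execution* for $c\in C$ and $\mathcal D$, all points are i.i.d. from $\mathcal D$ and $S$ is labeled by $c$.

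**Definition 2.2 (Naor et al. [2023]).** A predictor is an *$(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor* for $C$ if the following hold.

1. **Accuracy.** In every honest execution, with probability at least $1-\beta$, all $h_r$ satisfy $\mathrm{error}_{\mathcal D}(c,h_r)\le\alpha$.
2. **Privacy.** An adversary chooses $S$ and then chooses queries adaptively for finitely many rounds. At most once it poses a *challenge*: two alternatives for one training example or for one query. In world $b\in\{0,1\}$ the predictor receives alternative $b$. The adversary sees every answer except the answer to a challenge query. Its views in the two worlds must be $(\varepsilon,\delta)$-indistinguishable.

## 3 Towards consistent prediction

We begin by checking that contradictions can be avoided when the queries are public.

**Proposition 3.1.** *With $n=\mathrm{poly}(d,\frac1\alpha,\frac1\beta,\frac1\varepsilon)$ there is a predictor that meets the accuracy requirement, is $(\varepsilon,0)$-private with respect to $S$, and has $\mathrm{con}_C(T)=0$ in every execution.*

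*Proof.* Let $m$ examples suffice for an ERM to have error at most $\alpha$ with probability $1-\beta/2$. Split $S$ into $K$ blocks whose ERMs have expected error at most $\alpha\beta/(24m)$. Answer each of the first $m$ queries by comparing the number of votes for $1$, plus $\mathrm{Lap}(m/\varepsilon)$ noise, with $K/2$. Flip the label if it would make the answers unrealizable. Afterwards use an ERM of these $m$ answers forever. Privacy follows from composition, and the answers are always realizable.

Take $K=O(\frac m\varepsilon\log\frac m\beta)$ so that all noise values are below $K/4$ in magnitude, except with probability $\beta/6$. The set on which at least a quarter of the ERMs err has expected mass at most $\alpha\beta/(6m)$. Except with probability $\beta/3$, it has mass at most $\alpha$ and misses the first $m$ queries. In that case the first $m$ hypotheses are accurate and the first $m$ answers are correct. ∎

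With private queries, even repeatability is costly if it is required in *all* executions. The reason is that any point might have been the first query.

**Theorem 3.2.** *Let $X$ be finite. If every execution of an $(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor for $C$ is repeatable, then $C$ has an $(\varepsilon,\delta)$-private learner with $n$ examples and expected error at most $e^\varepsilon(\alpha+\beta)+\delta$.*

*Proof.* The learner runs the predictor on $S$, asks a fixed point $x_*$, then asks all of $X$, and outputs the answers as $h$. This is private in $S$. Fix $S$ and $x$. Had the first query been $x$, the later answer on $x$ would be $h_0(x)$. By the privacy of the first query,
$$\Pr[h(x)\ne c(x)]\le e^\varepsilon\Pr[h_0(x)\ne c(x)]+\delta.$$
Now average over $S$ and $x\sim\mathcal D$. ∎

### 3.1 A lower bound for honest executions

The stream in the last proof is far from i.i.d., and a predictor could give up on it. Our main theorem assumes consistency only in honest executions. It is proved in Appendix A.

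**Theorem 3.3.** *For every $\varepsilon\ge0$ and integer $v\ge0$ there is $\kappa>0$ with the following property. Let $\mathcal A$ be a $(\frac1{16},\frac1{16},\varepsilon,\delta,n)$-private everlasting predictor for $C$, let $\mathrm{VC}(H)\le v$, and let $k,T\ge1$ be integers with*
$$\delta(n+k^2)\le\kappa\qquad\text{and}\qquad\min\{T,\ \log^*\mathrm{Ldim}(C)\}\ge n\,2^{k/\kappa}.$$
*Then for some $c\in C$ and $\mathcal D$, the honest execution has $\Pr[\mathrm{con}_H(T)>k]>1/2$.*

## 4 Tools from prior works

**Thresholds and Ramsey's theorem.** We use two classical results, as stated by Alon et al. [2019].

- (Shelah; Hodges.) If $\mathrm{Ldim}(C)\ge2^N$, there are points $u_1,\dots,u_N$ and concepts $c_1,\dots,c_N\in C$ with $c_j(u_i)=1$ if and only if $i\ge j$.
- (Erdős–Rado.) Let $s>m\ge2$. Every $q$-coloring of the $m$-subsets of a set of size $\mathrm{twr}_m(3sq\log q)$ has a homogeneous subset of size $s$. Here $\mathrm{twr}_m$ is a tower of height $m$.

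**Algorithm `LabelBoost` [Beimel et al., 2021].** The input is a labeled list $S$ and an unlabeled list $X'$. The algorithm samples a labeling of all entries, among those realized by $C$. A labeling that changes $i$ labels of $S$ has probability proportional to $e^{-i}$. We use its privacy in the following form.

**Lemma 4.1.** *If two inputs differ in one entry, the labels given to all other entries are $(\ln16,0)$-indistinguishable.*

*Proof.* The possible labelings of the other entries are the same for both inputs. Summing over the label of the differing entry multiplies each weight by a factor in $[1/e,1+1/e]$ if the entry is in $S$, and in $[1,2]$ otherwise. So each weight, and their sum, changes by a factor of at most $4$. ∎

## 5 A Generic Construction

Let $\alpha,\beta,\delta\in(0,\frac1{16}]$ and $\varepsilon\in(0,1]$. Our constructions share one skeleton and differ in the *responder* that answers the queries.

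> **Algorithm `SteadyBBL`**
>
> **Parameters:** $G=\lceil48000/\varepsilon\rceil$, $\ \delta'=\delta/4$, $\ m_j=2^{j-1}m_1$, $\ R_j=Gm_{j+1}$.
>
> **Input:** a labeled list $S$ of size $n=Gm_1$.
>
> 1. Split $S$ into consecutive groups of size $G$. Let $S_1$ contain one random member of each group.
> 2. In phase $j=1,2,\dots$:
>    - (a) Answer $R_j$ queries with a responder built from $S_j$.
>    - (b) Split these queries into consecutive groups of size $G$. Let $X_{j+1}$ contain one random member of each group.
>    - (c) Run `LabelBoost` on $S_j$ and $X_{j+1}$. Let $S_{j+1}$ be $X_{j+1}$ with its new labels.

The first responder becomes noisier each time it disagrees with itself. It uses a score $\sigma:X\to\mathbb R$ whose values change by at most $1$ when one entry of $S_j$ is replaced.

> **Responder `SoftVote`**
>
> **Parameters:** an integer $\Lambda$, $\ N_0=(G\Lambda)^{12}$, $\ w=2(G\Lambda)^8$.
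>
> Start each phase with $N=N_0$. On query $x$:
>
> 1. Let $\ell=\Lambda\cdot\mathrm{sign}(\sigma(x))\cdot\ln(1+|\sigma(x)|/N^{2/3})$ and $\pi=1/(1+e^{-\ell})$.
> 2. Using uniform $U,U'\in[0,1]$ drawn before the round, set $y=\mathbb 1_{U<\pi}$ and $y'=\mathbb 1_{U'<\pi}$.
> 3. Answer $y$. If $y\ne y'$, increase $N$ by one.

We instantiate it in two ways, with $K_0$ a large absolute constant.

- **General classes.** In phase $j$ take $\Lambda=\Lambda_j=\lceil K_0d\ln\frac{m_jG}{\beta\delta}\rceil$. Take $4w$ disjoint blocks of $S_j$ of size $\lfloor m_j/4w\rfloor$, with ERMs $f_i$. Let $\sigma(x)=\sum_i(f_i(x)-\frac12)$.
- **Thresholds.** Take $\Lambda=\lceil K_0\ln\frac G{\beta\delta}\rceil$ and
$$2\sigma(x)=\#\{(x',1)\in S_j:x'\le x\}-\#\{(x',0)\in S_j:x'\ge x\}.$$
This version eventually *retires*. Let $L=\lceil\sqrt{2/\delta}\rceil$ and draw $J$ uniformly from $\{L+1,\dots,2L\}$. On reaching phase $J$, pick one of $L$ disjoint blocks of $S_J$, each of size $\lfloor m_J/L\rfloor$, at random. Use its ERM forever.

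**Theorem 5.1.** *For a suitable $m_1$, `SteadyBBL` with `SoftVote` is an $(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor with $n=\mathrm{poly}(d,\frac1\alpha,\frac1\varepsilon,\log\frac1{\beta\delta})$. In every honest execution, with probability at least $1-\beta$, the following holds for all $T\ge2$.*

- *(a) For general classes, $\mathrm{con}_C(T)\le\mathrm{poly}(d,\frac1\varepsilon,\log\frac T{\alpha\beta\delta})$.*
- *(b) For thresholds, $\mathrm{con}_C(T)\le\min\{\log T,\delta^{-1/2}\}\cdot\mathrm{poly}(\frac1\varepsilon,\log\frac1{\beta\delta})$.*

The second responder stores its answers. A stored answer must not reveal that the point was asked before, so the responder checks that its answer probabilities have barely moved at any point of $X$.

> **Responder `Memo`**
>
> **Parameters:** $\gamma=\alpha\beta/10$, $\ \eta_j=\varepsilon\gamma/(12j^2)$, and a sample size $s=\mathrm{poly}(d,1/\gamma)$, dividing $m_1$, at which an ERM has expected error at most $\gamma$. Each $x\in X$ has an independent uniform $U_x\in[0,1]$.
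>
> 1. At the start of phase $j$, split $S_j$ into blocks of size $s$. Let $v_j$ be the average of their ERMs, and let $p_j=\gamma+(1-2\gamma)v_j$.
> 2. If $j\ge2$ and $\|v_j-v_{j-1}\|_\infty+\mathrm{Lap}(s/m_j)>2\eta_j$, abort and answer $0$ forever.
> 3. On query $x$, repeat the earlier answer if $x$ was ever asked before. Otherwise answer $\mathbb 1_{U_x<p_j(x)}$.

**Theorem 5.2.** *For a suitable $m_1$, `SteadyBBL` with `Memo` is an $(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor with $n=\mathrm{poly}(d,d^*,\frac1\alpha,\frac1\beta,\frac1\varepsilon,\log\frac1\delta)$. Every honest execution is repeatable with probability at least $1-\beta$.*

Accuracy and consistency are proved in Appendix B, and privacy in Appendix C.

## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS 2018.
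- A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. Algorithmica, 2021.
- M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028, 2024.
- C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
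- Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS 2014.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- H. Kaplan, Y. Mansour, S. Moran, K. Nissim, U. Stemmer. On differentially private online predictions. arXiv:2302.14099, 2023.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
- A. Nandi, R. Bassily. Privately answering classification queries in the agnostic PAC model. ALT 2020.
- M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. arXiv:2305.09579, 2023.
- U. Stemmer. Private truly-everlasting robust-prediction. arXiv:2401.04311, 2024.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- C. Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.

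## A Proof of Theorem 3.3

Suppose that $\Pr[\mathrm{con}_H(T)\le k]\ge1/2$ in every honest execution. Increasing $\delta$, we may assume $\delta=\kappa/(n+k^2)$. In this appendix $O(\cdot)$ hides constants depending on $\varepsilon$ and $v$, and $\kappa$ is small in terms of them. Set
$$a=2v+1,\qquad b=2k+2,\qquad p=\tfrac1{200},\qquad\varphi=e^{-\varepsilon}p/48,$$
$$W=\lceil8(3a+4)e^\varepsilon/\varphi\rceil^2,\qquad\gamma=\frac p{96W},\qquad\eta=\gamma\varphi,\qquad L=\Big\lceil\frac{7k+3a+4}\eta\Big\rceil,$$
$$t_0=4000+15(k+(a+1)b),\qquad t_1=t_0+\lceil16ne^\varepsilon(3a+1)/p\rceil,\qquad t_{j+1}=Wt_j\quad(j\ge1).$$
Since $\mathrm{con}_H$ is nondecreasing in time and $t_{L+1}\le n2^{O(k)}$, we may take $T=t_{L+1}$.

### A.1 Reduction to an order-invariant predictor

We pass to the domain $[0,1]$. In the *uniform execution*, a threshold $z$, the training points $s_1,\dots,s_n$ and the queries are independent and uniform, and $s_i$ is labeled $\mathbb 1_{s_i\ge z}$. A *step function* is a binary function on $[0,1]$ with at most $a+1$ maximal constant intervals, called its *pieces*. Let $\Delta(t)$ be the number of contradictions up to time $t$ relative to step functions.

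For $t\ge t_0$, let $\mathcal G_t$ be the event that $\Delta(t)\le k$ and that each answer appears more than $k+(a+1)b$ times in the first $t_0$ rounds.

**Claim A.1.** *There is a $T$-round predictor $\mathcal Q$, defined on distinct points of $[0,1]$, such that:*

1. *The law of each answer depends only on the relative order of the inputs so far, the training labels, and the previous answers.*
2. *$\mathcal Q$ is $(\varepsilon,2\delta)$-private.*
3. *In the uniform execution, $\Pr[\mathcal G_T]\ge p$.*

*Proof.* Let $m=n+T$, $M=2^{m+10}$ and $\zeta=\delta/(100T(1+e^\varepsilon))$. Take the ordered points $u_i$ from Section 4. Color each $m$-subset, whose elements we identify by rank, with the following data:

- the set of patterns that $H$ induces on it;
- for every use of $n+r\le m$ distinct elements as training points and queries, all training labels, and all $y_1,\dots,y_{r-1}$, the conditional probability that $\mathcal A$ answers $y_r=1$, rounded down to a multiple of $\zeta$ (or $0$ if undefined).

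A homogeneous set of size $M+m$ exists once $\log^*\mathrm{Ldim}(C)$ exceeds a bound of order $m+\log^*(1/\kappa)$. Our assumption gives this for small $\kappa$. Let $Y$ consist of its $M$ smallest elements. Padding with the remaining $m$ elements shows that the data also agree on smaller subsets of $Y$ of equal size.

Define $\mathcal Q$ by the rounded probabilities. This gives item 1. On inputs with the same order and labels, $\mathcal Q$ and $\mathcal A$ restricted to $Y$ can be coupled to agree except with probability $T\zeta$. An adversary with fixed coins uses at most $n+1+2^{T+1}\le M$ points over all its branches. These embed in $Y$ in order, so $\mathcal Q$ is $(\varepsilon,\delta+(1+e^\varepsilon)T\zeta)$-private. This gives item 2.

For item 3, some pattern of length $v+1$ is missed by $H$ on all $(v+1)$-subsets of $Y$. An alternating sequence of length $2v+2$ contains every such pattern. Hence each $h\in H$ changes value at most $2v$ times along $Y$.

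Fix $z\in[0.45,0.55]$. Map $u\in[0,1]$ to the $\lceil Mu\rceil$-th element of $Y$, and run $\mathcal A$ with the threshold at the image of $z$. By Chebyshev's inequality, each true label appears at least $0.4t_0$ times in the first $t_0$ rounds, except with probability $0.05$. Each answer is wrong with probability at most $1/8$, so fewer than $t_0/3$ of them are wrong, except with probability $3/8$. Thus, with probability at least $0.5-0.05-0.375=0.075$, each answer appears at least $t_0/15$ times and $\mathrm{con}_H(T)\le k$.

Passing to $\mathcal Q$ loses at most $T\zeta+(m+1)^2/M\le0.025$, where the second term accounts for collisions. Finally, $z\in[0.45,0.55]$ with probability $0.1$. ∎

From now on, probabilities refer to the uniform execution of $\mathcal Q$ unless a world is specified. Let $\mathcal F_t$ consist of the first $t$ answers and the relative order of $z,s_1,\dots,s_n,x_1,\dots,x_t$. These points divide $[0,1]$ into $t+n+2$ *cells*. By item 1, $\mathcal F_t$ is independent of the sorted values of the points. So, given $\mathcal F_t$, the length of each cell is $\mathrm{Beta}(1,t+n+1)$, and
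$$\mathbb E[\text{length}]\le\frac1t,\qquad\Pr[\text{no query of rounds }t+1,\dots,t'\text{ lands in the cell}]=\frac{t+n+1}{t'+n+1}.\tag2$$

### A.2 A calm stretch

Sort the first $t$ queries and read their answers as a binary word. A *run* is a maximal constant substring, and it is *long* if its length is at least $2$. A *cut* is an occurrence of $0011$ or $1100$. Its *gap* is the open interval between its two middle queries, and its *frame* is the open interval between its two outer queries. Define
$$\Psi(t)=\Delta(t)+\sum_{\text{runs}}\min\{\text{length},3\}.$$
Both terms are nondecreasing. The second increases unless the new query joins an existing run of length at least $3$.

On $\mathcal G_t$ there are at most $a+2k+1$ runs, so $\Psi(t)\le7k+3a+3$. Hence at most $7k+3a+4$ indices $j\in[L]$ satisfy both $\mathcal G_{t_j}$ and $\Psi(t_{j+1})>\Psi(t_j)$. By averaging, we can fix $t=t_j$ and $t'=Wt$ such that
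$$\Pr[\mathcal G_t\text{ and not calm}]\le\eta,\tag3$$
where *calm* means $\Psi(t')=\Psi(t)$. In a calm execution no run is created between $t$ and $t'$, and runs of length at most $2$ do not grow. The cuts at $t'$ then correspond to those at $t$, and their frames can only shrink.

Call the word *tidy* if it has no run of length exactly $2$, no two adjacent runs of length $1$, and at most $a$ cuts. Let $\mathcal E\in\mathcal F_t$ be the event that $\mathcal G_t$ holds, the word at time $t$ is tidy, and no frame contains a training point.

**Claim A.2.** $\Pr[\mathcal E]\ge p/2$.

*Proof.* If the word is not tidy, we find at most $a+2$ cells that cannot all receive queries in a calm execution. For a run of length $2$, or two adjacent runs of length $1$, take a cell between the two queries. If there are more than $a$ cuts, take one cell inside each of $a+2$ long runs with alternating labels. In a calm execution, new queries in these cells inherit these labels. Every step function errs on one of them, so $\Delta$ would increase. By (2) and (3),
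$$\Pr[\mathcal G_t\text{ and not tidy}]\le\eta+2(a+2)/W\le p/4.$$

Let $\Phi_t$ be the union of the frames if there are at most $a$ cuts, and empty otherwise. Let $\nu$ be the expected number of training points in $\Phi_t$. Counting cells in (2) gives $\mathbb E|\Phi_t|\le(3a+1+\nu)/t$.

Challenge the $i$th example against a fresh one, and test whether $s_i\in\Phi_t$. In the second world the execution is uniform and independent of $s_i$. So $\Pr[s_i\in\Phi_t]\le e^\varepsilon\mathbb E|\Phi_t|+2\delta$. Summing over $i$ and using $t\ge2ne^\varepsilon$,
$$\nu\le2ne^\varepsilon(3a+1)/t+4n\delta\le p/4.$$
The claim follows because $\Pr[\mathcal G_t]\ge p$. ∎

### A.3 Suspects

The adversary must choose its victim when the victim arrives, so we need a short list of candidates. Define a region $\Sigma_i$ from the first $i$ rounds as follows. If $i<t_0$, it is $[0,1]$. If $i\ge t_0$ and $\Delta(i)>k$, it is empty. Otherwise, it is the union of the closed intervals spanned by at most $(a+1)b$ consecutive sorted queries among which each answer appears more than $k$ times. Call $x_{i+1}$ a *suspect* if it lands in $\Sigma_i$.

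**Claim A.3.** *The expected number of suspects up to time $t$ is $O(n+k^2)$. On $\mathcal E$, some cut at time $t$ has a gap both of whose endpoints are suspects.*

*Proof.* If $\Delta(i)\le k$, an optimal step function changes value within every interval in the definition of $\Sigma_i$. So for $i\ge t_0$, the region is covered by $a$ intervals, each containing $O(k)$ queries. Applying (1) to intervals, with failure probability $1/i$, gives $\mathbb E|\Sigma_i|=O((k+\ln i)/i)$. Since $\ln t=O(k+\ln n)$, the expected number of suspects is
$$t_0+O((k+\ln t)\ln t)=O(n+k^2).$$

Assume $\mathcal E$, and fix a step function with at most $k$ disagreements at time $t$. Call a piece *big at time $i$* if it contains at least $b$ of the first $i$ queries. By $\mathcal G_t$, there are big pieces of both labels at time $t_0$. For $i=t_0,\dots,t$, maintain two big pieces of opposite labels with no big piece between them. When a piece between them becomes big, it replaces the one with the same label.

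Let $Z_i$ be the closed interval spanned, at time $i$, by the $b$ queries of each maintained piece that are nearest to the other piece. These intervals are nested. Each contains at most $(a+1)b$ queries, including at least $b-k>k$ with each answer. Thus $Z_t\subseteq Z_i\subseteq\Sigma_i$, so every query in $Z_t$ up to time $t$ is a suspect.

Each of the two sets of $b$ queries defining $Z_t$ splits into $k+1$ adjacent pairs, and one pair has no disagreement. So $Z_t$ contains both $00$ and $11$. From the run of one pair to the run of the other, some two successive long runs have opposite labels. The runs between these two have length $1$ and are even in number. By tidiness there are none, which gives a cut whose gap has its endpoints in $Z_t$. ∎

### A.4 Hiding one query exposes another

For $i\le t$, let $V_i$ be the union of the gaps of the cuts in the word at time $t'$ *with round $i$ omitted*. Let $\rho=1/(t\sqrt W)$. Say that $x_i$ is *exposed* if $x_i\in V_i$ and $|V_i|\le\rho$.

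**Claim A.4.** *With probability at least $\varphi/2$, some suspect is exposed.*

*Proof.* On $\mathcal E$, let $I$ be the leftmost gap given by Claim A.3. Let $\tau$ be the first round after $t$ whose query lands in $I$. By (2) and $t\ge n+1$, we have $\Pr[\mathcal E,\ \tau\le2t]\ge\Pr[\mathcal E]/3\ge p/6$.

Consider an adversary that simulates the uniform execution and poses a challenge only on this event. It draws a uniform bit $\lambda$, and lets $x^\star$ be the endpoint of $I$ that was answered $1-\lambda$. Let $I'\subset I$ be the interval of length $\gamma|I|$ adjacent to $x^\star$. In round $\tau$ it offers the simulated $x_\tau$ for world $0$, and a uniform $u\in I'$ for world $1$. Let $F$ be the event that the challenge is posed and all queries of rounds $\tau+1,\dots,t'$ that land in $I$ are answered $\lambda$. The adversary's view determines $F$.

We make three observations about world $1$.

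- The interval $I$ contains no earlier input. By order invariance the hidden answer is independent of $\lambda$, so it equals $\lambda$ with probability $1/2$.
- On $\mathcal E$, the interval $I$ consists of at most two cells. So the probability that the challenge is posed and a later query lands in $I'$ by time $t'$ is at most $t'\gamma\cdot2/t=p/48$.
- Given $\lambda$, the execution has density at most $1/\gamma$ with respect to the uniform execution. By (3), the probability of "$\mathcal E$ and not calm" is at most $\eta/\gamma\le p/48$.

Suppose the hidden answer is $\lambda$, no later query lands in $I'$, and the execution is calm. Then every later query in $I$ lands inside a run of $\lambda$'s, so $F$ holds. Thus $F$ has probability at least $p/12-p/24=p/24$ in world $1$. World $0$ is the uniform execution, and privacy gives
$$\Pr[F]\ge e^{-\varepsilon}(p/24-2\delta)\ge\varphi.$$

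In world $0$, discard three bad events from $F$.

- The execution is not calm. This has probability at most $\eta$.
- No query of rounds $\tau+1,\dots,t'$ lands between $x_\tau$ and $x^\star$. By (2) at time $\tau$, this has probability at most $3/W$.
- The execution is calm, but the frames at time $t'$ have total length above $\rho$. These frames contain no training point, so they consist of at most $3a+1$ cells. By (2) and Markov's inequality, this has probability at most $(3a+1)/\sqrt W$.

What remains has probability at least $\varphi/2$. On it, $x_\tau$ lies between two queries of $I\cup\partial I$ answered $\lambda$. As no run was created, $x_\tau$ was answered $\lambda$ too. So $x^\star$ is still an endpoint of a gap at time $t'$. Its run has length at least $3$ by tidiness. Omitting $x^\star$ therefore preserves all cuts, creates none, and leaves $x^\star$ inside a gap. All the resulting gaps lie in the frames at time $t'$, so the suspect $x^\star$ is exposed. ∎

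**Claim A.5.** *With probability at most $3\varphi/8$, some suspect is exposed.*

*Proof.* For each $\ell$, consider an adversary that simulates the uniform execution. If the $\ell$th suspect is $x_i$ with $i\le t$, it offers $x_i$ for world $0$, and an independent uniform point of $\Sigma_{i-1}$ for world $1$. It then tests whether $x_i\in V_i$ and $|V_i|\le\rho$. The set $V_i$ does not involve the hidden answer, so the test is determined by the view.

In world $1$, given the first $i-1$ rounds and that round $i$ is the challenge, $x_i$ is uniform in $\Sigma_{i-1}$ and independent of $V_i$. The test then succeeds with probability at most $\rho/|\Sigma_{i-1}|$. Given the first $i-1$ rounds, round $i$ is the challenge for at most one value of $\ell$, with probability $|\Sigma_{i-1}|$. So the success probabilities in world $1$, summed over all $\ell$, total at most $t\rho=1/\sqrt W$.

By privacy, one of the first $M'$ suspects is exposed with probability at most $e^\varepsilon/\sqrt W+2M'\delta$. By Claim A.3, there is $M'=O(n+k^2)$ such that more than $M'$ suspects appear with probability at most $\varphi/8$. Finally, $e^\varepsilon/\sqrt W\le\varphi/8$, and $2M'\delta=O(\kappa)\le\varphi/8$. ∎

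Claims A.4 and A.5 contradict each other, which proves Theorem 3.3. ∎

## B Accuracy and consistency of Algorithm `SteadyBBL`

Fix an honest execution. Let $g_0=g_1=c$. Let $g_{j+1}$ be a concept, chosen by a fixed rule, that realizes the labeling sampled at the end of phase $j$. Then $g_j$ labels $S_j$. The queries of phase $j$, and hence the points of $S_{j+1}$, are i.i.d. and independent of $(S_j,g_j)$.

Put $\beta_j=\beta/(20j^2)$. Each proof below uses at most six events per phase, each failing with probability at most $\beta_j$. They all hold except with probability $\beta/2$, and we assume that they do.

### B.1 One phase of `SoftVote`

Define the margin $\mu(x)=(2g_j(x)-1)\sigma(x)$, and let $\phi(x)=(1+\max\{\mu(x),0\}/w)^{-\Lambda}$.

**Claim B.1.** *Suppose that*
$$R_j\,\mathbb E_{\mathcal D}[\phi]\le N_0/12\qquad\text{and}\qquad\Pr_{\mathcal D}[\phi\ge\beta_j/(2R_j)]\le\alpha/2.\tag4$$
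*Then, except with probability $2\beta_j$, fewer than $N_0$ answers of phase $j$ differ from $g_j$, and every hypothesis of the phase is within $\alpha/2$ of $g_j$.*

*Proof.* While $N\le2N_0$ we have $N^{2/3}\le w$. A bit can then differ from $g_j(x)$ only if its uniform variable lies in a fixed end segment of $[0,1]$ of length $\phi(x)$. Call a round bad if $U$ or $U'$ lies in this segment. Rounds are bad independently, and the expected number of bad rounds is at most $N_0/6$. By the Chernoff bound there are fewer than $N_0$, except with probability $2^{-N_0}\le\beta_j$. By induction only bad rounds increase $N$, so $N$ stays below $2N_0$.

Except with probability $\beta_j$, every $U$ is farther than $\beta_j/(2R_j)$ from both $0$ and $1$. Every hypothesis then agrees with $g_j$ wherever $\phi<\beta_j/(2R_j)$. ∎

### B.2 General classes: proof of Theorem 5.1(a)

`LabelBoost` chooses among at most $(3m_j+1)^d$ labelings, one of which has weight $1$. So it changes at most $\Lambda_j$ labels of $S_j$. By (1), $\mathrm{error}_{\mathcal D}(g_j,g_{j+1})\le3\Lambda_j/m_j$. Since $\Lambda_{j+i}\le(1+i)\Lambda_j$, summing gives
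$$\mathrm{error}_{\mathcal D}(g_j,g_{j'})=O(\Lambda_j/m_j)\qquad\text{for all }j'\ge j.\tag5$$

Apply (1) to each block, with failure probability $\beta_j/(4w)$. Every $f_i$ is then within $8w\Lambda_j/m_j$ of $g_j$. Outside a set of mass $32w\Lambda_j/m_j$, at most a quarter of the $f_i$ disagree with $g_j$. There $\mu\ge w$, and so $\phi\le2^{-\Lambda_j}<\beta_j/(2R_j)$. It follows that
$$R_j\mathbb E[\phi]=O(Gw\Lambda_j)=O((G\Lambda_j)^9)\le N_0/12.$$

Take $m_1$ to be a large enough polynomial in the parameters of Theorem 5.1. Then $32w\Lambda_j/m_j$ and the bound in (5) are at most $\alpha/2$ for all $j$. So (4) holds, and all hypotheses have error at most $\alpha$.

Let round $T$ lie in phase $j'=O(\log T)$, and compare the answers with $g_{j'}$. In phase $j\le j'$, fewer than $N_0$ answers differ from $g_j$. By (5), and (1) applied to the queries of that phase, $g_j$ and $g_{j'}$ differ on $O(G\Lambda_j)$ of them. Hence
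$$\mathrm{con}_C(T)=O\big((G\Lambda_{j'})^{12}\log T\big),$$
and $m_{j'}\le\max\{m_1,T\}$. ∎

### B.3 Thresholds: proof of Theorem 5.1(b)

Generate each point from a uniform number in $[0,1]$ through the quantile map of $\mathcal D$. A threshold $g$ corresponds to the number $z(g)=\Pr_{\mathcal D}[g=0]$, and errors correspond to distances. Write $z_j=z(g_j)$. To avoid factors of $\ln m_j$ we localize (1).

**Claim B.2.** *Fix $z\in[0,1]$ and draw $m$ uniform points. With probability at least $1-\beta_j$, every interval within distance $u/m$ of $z$ satisfies (1) with $A=O(\ln\frac{u+2}{\beta_j})$, simultaneously for all $u\ge0$.*

*Proof.* For integers $i<i'$, apply the Chernoff bound to $[z+i/m,z+i'/m]\cap[0,1]$ with failure probability $\beta_j/\big(2(|i|+2)^2(|i'|+2)^2\big)$. Take a union bound. Any other interval lies between two such intervals (the smaller possibly empty) whose lengths differ by at most $2/m$. ∎

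Since $j\le2L$ and $K_0$ is large, $A\le\Lambda+r/4$ whenever $r\ge0$ and $u\le r+\Lambda^2$. We apply the claim to $S_j$ centered at $z_{j-1}$, and to the queries of phase $j$ centered at $z_j$.

**Drift.** Assume inductively that $m_j|z_j-z_{j-1}|\le\Lambda^2$. Then for every $r\ge0$:

- (i) an interval of length $r/m_j$ with endpoint $z_j$ contains at least $r/4-\Lambda$ points of $S_j$;
- (ii) at most $13r+2\Lambda$ points of $S_j$ and $X_{j+1}$ together lie within $r/m_j$ of $z_j$.

Consider the labelings whose chosen threshold is at distance between $r/m_j$ and $(r+1)/m_j$ from $z_j$. By (ii) there are at most $13r+2\Lambda+14$ of them, and by (i) each has weight at most $e^{\Lambda-r/4}$. Their total weight over integers $r\ge12\Lambda$ is $O(\Lambda e^{-2\Lambda})\le\beta_j$. The labeling of $g_j$ has weight $1$. So, except with probability $\beta_j$,
$$|z_{j+1}-z_j|\le12\Lambda/m_j.$$
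As $24\Lambda\le\Lambda^2$, this closes the induction. It also gives $|z_{j'}-z_j|\le24\Lambda/m_j$ for all $j'\ge j$.

**Answers.** By (i), $\Pr_{\mathcal D}[\mu\le r]\le(16r+8\Lambda)/m_j$ for $r\ge0$. Integrating against $-\frac{d}{dr}(1+r/w)^{-\Lambda}$ gives $\mathbb E[\phi]=O(w/m_j)$, which implies the first condition in (4). Also, $\phi\ge\beta_j/(2R_j)$ forces
$$\mu\le w(2R_j/\beta_j)^{1/\Lambda}\le ew\sqrt{m_j}.$$
This event has mass $O(w/\sqrt{m_j})$. For $m_1$ a large multiple of $(w/\alpha)^2$, the second condition holds too, and every $g_j$ is within $\alpha/2$ of $c$.

**Retirement.** Apply Claim B.2 to the chosen block of $S_J$, centered at $z_{J-1}$. No point of the block separates the final hypothesis $h$ from $g_J$. As in (i), this gives $|z(h)-z_J|\le8\Lambda L/m_J$. Since $m_J\ge2^Lm_1$, this is at most $\alpha/2$. So all hypotheses have error at most $\alpha$.

**Contradictions.** If round $T$ lies in phase $j'<J$, compare the answers with $g_{j'}$. Phase $j$ contributes fewer than $N_0$ answers that differ from $g_j$, and $O(G\Lambda)$ queries between $z_j$ and $z_{j'}$. The total is $O(N_0j')$, and $j'=O(\min\{\log T,L\})$.

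After retirement, compare the answers with $h$. Phase $j<J$ contributes $O(G\Lambda L2^{j-J})$ further queries, and later rounds contribute none. The total is $O(N_0L)$, and in this case $T\ge2^L$. ∎

### B.4 Responder `Memo`: proof of Theorem 5.2

An execution that does not abort is repeatable, so we first bound the probability of aborting. Let $\bar v_g$ be the expectation of the ERM of $s$ fresh examples labeled by $g$. Let $\tilde v_j$ be computed like $v_j$, but with $S_j$ relabeled by $g_{j-1}$. The bound (5) does not depend on the responder, and we have three estimates.

- By (5) and (1), the relabeling affects $O(\Lambda_j)$ blocks. So $\|v_j-\tilde v_j\|_\infty=O(s\Lambda_j/m_j)$.
- Given $g_{j-1}$, the function $\tilde v_j$ averages $m_j/s$ i.i.d. concepts. Theorem 2.1 for the dual class gives $\|\tilde v_j-\bar v_{g_{j-1}}\|_\infty=O\big(\sqrt{s(d^*+1)\Lambda_j/m_j}\big)$.
- $\|\bar v_{g_{j-1}}-\bar v_{g_j}\|_\infty\le s\cdot\mathrm{error}_{\mathcal D}(g_{j-1},g_j)=O(s\Lambda_j/m_j)$.

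These bounds decay exponentially in $j$. For $m_1$ a large enough polynomial, they give $\|v_j-v_{j-1}\|_\infty\le\eta_j$ for all $j\ge2$. For such $m_1$, the Laplace noise of every phase $j$ has magnitude at most $\eta_j$, except with total probability $\min\{\delta',\beta/8\}$. Then the responder never aborts.

In this case all $p_j$ are within $\gamma$ of $p_1$. So every hypothesis is correct outside the set of $x$ for which $\mathbb 1_{U_x<p}\ne c(x)$ for some $p$ within $\gamma$ of $p_1(x)$. Given $S_1$, a point $x$ is in this set with probability at most $|v_1(x)-c(x)|+2\gamma$. The set has expected mass at most $3\gamma$, so its mass exceeds $\alpha$ with probability at most $0.3\beta$. The total failure probability is below $\beta$. ∎

## C Privacy analysis

### C.1 The responders

The *record* of `SoftVote` is its sequence of pairs $(y,y')$.

**Claim C.1.** *Consider two copies of `SoftVote` whose scores differ by at most $1$ everywhere, and whose initial counters are at least $N_0$ and differ by at most $1$. For any number of adaptive queries, their records are $(\varepsilon/2,\delta')$-indistinguishable.*

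*Proof.* Generate the record from the first copy, with counter $N$. Along a common record the counters differ by at most $1$. We have $|\partial\ell/\partial\sigma|\le\Lambda N^{-2/3}$ and $|\partial\ell/\partial\ln N|\le2\Lambda/3$. So the two values of $\ell$ differ by some $u$ with $|u|\le\theta_N:=3\Lambda N^{-2/3}$. Put $\lambda=\frac4\varepsilon\ln\frac2{\delta'}\in[1,G\Lambda]$. Then
$$\Theta:=\sum_{N\ge N_0}\theta_N^2\le36\Lambda^2N_0^{-1/3}\le\frac1{6\lambda^2}.$$

Let $\psi(\ell)=\ln(1+e^\ell)$, so that $\psi''=\pi(1-\pi)$ and $|\psi'''|\le\psi''$. The $\lambda$th moment of the likelihood ratio of one bit is
$$\exp\big(\psi(\ell+\lambda u)-(\lambda+1)\psi(\ell)+\lambda\psi(\ell-u)\big)\le\exp\big(e\lambda^2\theta_N^2\,\pi(1-\pi)\big),$$
by Taylor's theorem and $\lambda\theta_N\le1$.

Let $\mathcal L$ be the log-likelihood ratio of the record. Let $V$ be the sum of $\theta_N^2\cdot2\pi(1-\pi)$ over the rounds. The bound above shows that $\exp(\lambda\mathcal L-e\lambda^2V)$ is a supermartingale.

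Now $2\pi(1-\pi)$ is exactly the probability that $N$ increases. Let $V'$ be the sum of $\theta_N^2$ over the rounds in which it does. Each value of $N$ is left at most once, so $V'\le\Theta$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the process $\exp\big(V/(2\Theta)-V'/\Theta\big)$ is also a supermartingale. Hence $\mathbb E[e^{V/(2\Theta)}]\le e$.

As $e\lambda^2\le1/(2\Theta)$, the Cauchy–Schwarz inequality gives $\mathbb E[e^{\lambda\mathcal L/2}]\le\sqrt e$. Therefore $\Pr[\mathcal L>\varepsilon/2]\le\sqrt e\cdot e^{-\lambda\varepsilon/4}\le\delta'$. The other direction is symmetric. ∎

**Claim C.2.** *Fix the execution before a challenge query, and condition on that query not being selected in Step 2(b). For either responder, the views in the two worlds are $(\varepsilon/2,\delta')$-indistinguishable.*

*Proof.* For `SoftVote`, the challenge affects only whether the counter increases. Apply Claim C.1 to the rest of the phase. Everything later is post-processing of the record.

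For `Memo`, sample each $U_x$ when it is first needed. Fix the future Laplace noise so that its magnitude in every phase $j$ is at most $\eta_j$. This excludes probability at most $\delta'$. Until an abort, the functions $p_j$ then move by at most $\sum_{j\ge2}3\eta_j\le\varepsilon\gamma/4$.

Compare either world, with challenge point $x$, to an execution in which the challenge is not stored. If $x$ was stored already, there is no difference. Otherwise, the only difference is the next answer given on $x$ before an abort. It is drawn with $p_j(x)$ in one execution and with some later $p_{j'}(x)$ in the other. Given that answer, the states coincide. Both probabilities lie in $[\gamma,1-\gamma]$, so the executions are $(\varepsilon/4,0)$-indistinguishable. The comparison execution is the same for both worlds. ∎

### C.2 The skeleton

Consider first the versions without retirement, and fix the execution before the challenge. Let $P^b_*$ be the law of the view in world $b$ given that the challenge is selected from its group. Let $P^b_\circ$ be the law given that it is not. The view in world $b$ has law
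$$P^b=\tfrac1GP^b_*+\big(1-\tfrac1G\big)P^b_\circ.$$

**Claim C.3.** *For every event $E$, we have $P^b_*(E)\le6000\,P^b_\circ(E)+\delta'$.*

*Proof.* Suppose the challenge is a query of phase $j-1$. The selection is made after that phase, so we may fix the whole phase and the selections from the other groups. The two cases then give lists $X_j$ that differ in one entry. By Lemma 4.1, the labels of the other entries are $(\ln16,0)$-indistinguishable. Given those labels, the lists $S_j$ differ in one entry, whatever label that entry received. For a training example the argument starts here, with $j=1$.

The list $S_j$ is used only in the following steps.

- *The answers of phase $j$ are $(1,\delta')$-private.* For `SoftVote` this is Claim C.1. For `Memo`, each fresh answer is $(s/(\gamma m_j),0)$-private and there are at most $2Gm_j$ of them. The composition bound of Section 2.1 then applies for $m_1$ a large enough polynomial.
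- *The tests of `Memo` in phases $j$ and $j+1$ are each $(1,0)$-private.* The tested quantity has sensitivity $s/m_j$ in $S_j$. In phase $j+1$ the noise has half this scale, so we account for that test as $(2,0)$-private, and offset the difference below.
- *The labels of $S_{j+1}$ are $(\ln16,0)$-private*, by Lemma 4.1.

Everything else is post-processing. For `SoftVote` the total multiplicative factor is at most $16^2e<6000$. For `Memo` we use the sharper constant from the proof of Lemma 4.1 in the first application, where the differing entry is unlabeled: weights change by a factor of at most $2$, so that step costs $4$ in place of $16$. The total is at most $4\cdot e\cdot e^{3}\cdot16<6000$. ∎

By Claim C.2, $P^0_\circ$ and $P^1_\circ$ are $(\varepsilon/2,\delta')$-indistinguishable. For a training example they are identical. Since $6000/G\le\varepsilon/8$,
$$P^0(E)\le\Big(1+\frac\varepsilon8\Big)\Big(\frac{e^{\varepsilon/2}P^1(E)}{1-1/G}+\delta'\Big)+\frac{\delta'}G\le e^\varepsilon P^1(E)+\frac\delta2.$$
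The same holds with the worlds exchanged.

It remains to account for retirement. Draw $J$ and the index of the block in advance. Call the challenge *unlucky* if it is posed in phase $J-1$ and the position of its group in $S_J$ belongs to the chosen block. Until retirement, the execution coincides with one that never retires and is independent of both draws. That execution determines the phase and the group of the challenge. So the challenge is unlucky with probability at most $1/L^2\le\delta/2$.

Whether it is unlucky is determined by the two draws and the execution before the challenge. If it is not unlucky, the final ERM does not use the differing entry, so it is post-processing in Claims C.2 and C.3. The bound above then applies, and the total additive term is at most $\delta$. This completes the proofs of Theorems 5.1 and 5.2. ∎
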